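# A short proof of the oracle inequality for the descending comparative method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider variable selection by information criteria in Gaussian regression on a random design. We give an elementary proof of Coq's oracle inequality for the descending comparative method, using only the fact that the method never increases the criterion. The constant is explicit, the oracle ranges over all supports, and fourth moments replace eighth moments. The same tools give short proofs of Coq's theorems on consistency and asymptotic risk. Two of the original statements need a correction, as we show by examples.

**Keywords and phrases:** Information criteria, Backward elimination, Random design, Oracle inequality.

## Introduction

We observe an unknown function $f^\star$ with Gaussian noise at $n$ random points. The function is a linear combination of $d$ known ones, and we must decide which of them to keep. Criteria such as those of Akaike [1] and Schwarz [11] rank the $2^d$ possible choices, but minimizing over all of them is expensive.

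Comparative methods avoid that search by testing one function at a time. They go back to Nishii [9] and to Rao and Wu [10]. Coq [5] studies several of them on a random design, and obtains their strong consistency and their asymptotic risk. His main result is an oracle inequality for the descending method, also known as backward elimination.

Coq's proof, the only one we know, compares the random path of the algorithm with a deterministic chain of supports. It estimates the probability of each way of leaving the chain, applies Baraud's oracle inequality [2] conditionally, and removes the conditioning step by step.

Our proof uses neither the path nor Baraud's theorem. The descent starts at the full model and never increases the criterion. By Pythagoras' theorem, its final fit therefore lies within distance $\sqrt{d\alpha}$ of the full least squares fit, where $\alpha$ is the penalty per parameter. This gives a risk of order $d(\sigma^2+\alpha)/n$, while the oracle risk of a nonzero function is eventually at least $\sigma^2/n$.

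The ingredients are classical. Comparing a criterion at the selected model and at a fixed one is the usual first step in the study of penalized estimators [3]. Splitting the risk according to whether the empirical Gram matrix is close to its mean is done in [2] and by Cohen, Davenport and Leviatan [4]. Leeb and Pötscher [8] recall that AIC-type selection has bounded maximal scaled risk. For consistency we use the law of the iterated logarithm, as do Hannan and Quinn [7] and Coq.

Parts 1 and 2 describe the model and the methods. Theorems 3.1, 4.1 and 4.2 are numbered as in [5] and proved in the appendices. **The whole proof of the main result, theorem 4.2, consists of appendices A and D.** Appendix E shows that the only cases of the statements of [5] that we leave out are cases in which those statements fail.

## 1. Modelization

### 1.1. Regression space

Let $w$ be a probability density on an interval $I$, and write $L^p=L^p(I,w\,d\lambda)$. The scalar product, norm and distance of $L^2$ are $\langle\cdot,\cdot\rangle_w$, $\|\cdot\|_w$ and $d_w$. Fix linearly independent $f_1,\dots,f_d\in L^2$, with $d$ independent of $n$. For a support $S\subset D=\{1,\dots,d\}$, put
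$$F_S=\mathrm{Vect}\{f_j,\ j\in S\},\qquad F=F_D .$$
The unknown function $f^\star$ belongs to $F$, and $S^\star$ indexes its nonzero coefficients. The results on risks assume that
$$f_j\in L^4,\quad j=1,\dots,d, \tag{H4}$$
where [5] assumes $f_j\in L^8$.

### 1.2. Observation space

Let $(X_i)$ be i.i.d. with density $w$, and let $(G_i)$ be i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$, independent of $(X_i)$. Write $f(X)=(f(X_i))_{i\le n}$ and $G=(G_i)_{i\le n}$. We observe $X=(X_i)_{i\le n}$ and
$$Y=\mu+G,\qquad \mu=f^\star(X).$$
The canonical scalar product and norm of $\mathbb R^n$ are $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$. We denote by $\Pi_S$ the orthogonal projector onto $E_S=\{f(X),\ f\in F_S\}$, and put $\Pi=\Pi_D$. In particular $\Pi Y=\mu+\Pi G$.

## 2. Information criteria and their use

### 2.1. The estimators

The least squares estimator $\widehat f_S\in F_S$ satisfies $\widehat f_S(X)=\Pi_SY$. Let $M_S$ and $M_{w,S}$ be the Gram matrices of $(f_j(X))_{j\in S}$ in $\mathbb R^n$ and of $(f_j)_{j\in S}$ in $L^2$. Fix any matrix norm and constants $C_S>\|M_{w,S}^{-1}\|$. The truncated estimator of [5] and its loss are
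$$\widetilde f_S=\widehat f_S\,\mathbb 1_{\{\|nM_S^{-1}\|<C_S\}},\qquad L_S=\|\widetilde f_S-f^\star\|_w^2 .$$
We set $\widetilde f_S=0$ when $S$ is empty or $M_S$ is singular.

### 2.2. The criterion

Given a penalty $\alpha(n)\ge0$, put
$$\mathrm{IC}(S)=\|Y-\Pi_SY\|_n^2+|S|\,\alpha(n).$$

### 2.3. Methods

Each of the following methods selects a support $\widehat S$.

- The **comparative method** keeps $j$ when $\mathrm{IC}(D)\le \mathrm{IC}(D\setminus\{j\})$.
- The **adapted reversed method** keeps $j$ when $\min_{t\in\mathbb R}\|Y-t\,h_j(X)\|_n^2+\alpha(n)\le\|Y\|_n^2$. Here $h_j\in F$ is a unit vector orthogonal to $F_{D\setminus\{j\}}$.
- The **reversed method** uses $f_j$ in place of $h_j$. As in the theorems of [5], we consider it only for an orthonormal basis, where it coincides with the adapted one.
- The **descending method** starts from $S=D$. It finds $j\in S$ minimizing $\mathrm{IC}(S\setminus\{j\})$ and deletes it if $\mathrm{IC}(S\setminus\{j\})\le\mathrm{IC}(S)$. It repeats this until no deletion is possible.

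## 3. Stability of the methods

**Theorem 3.1** *Let $\widehat S$ be selected by a method of part 2.3.*

*(i) If $\alpha(n)=o(n)$, then almost surely $S^\star\subset\widehat S$ for large $n$.*

*(ii) If $\ln\ln n=o(\alpha(n))$, then almost surely $\widehat S\subset S^\star$ for large $n$. For the two reversed methods we assume here that $h_jf^\star\in L^2$ for $j\notin S^\star$, which holds under (H4).*

*Under the hypotheses of (i) and (ii), the method is thus strongly consistent.*

The integrability condition in (ii) is not stated in [5], but the result is false without it (part E.2). The proof is in appendix B.

## 4. Study of the risks

### 4.1. Asymptotic risk

**Theorem 4.1** *Assume (H4), $\alpha(n)=o(n)$ and $\ln\ln n=o(\alpha(n))$. For every method of part 2.3,*
$$\lim_n n\,\mathbb E[L_{\widehat S}]=\lim_n n\,\mathbb E[L_{S^\star}]=\sigma^2|S^\star| .$$

The proof is in appendix C.

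### 4.2. The oracle inequality

The benchmark for a support $S$ is
$$R^\star(S)=d_w^2(f^\star,F_S)+\sigma^2|S|/n .$$
Coq's nested oracle is the value of $R^\star$ at the support $S^{\star(k^\star)}$ obtained by running the descending method on $R^\star$ in place of $\mathrm{IC}$. It is at least $\min_SR^\star(S)$.

**Theorem 4.2** *Assume (H4), and let $\widehat S$ be selected by the descending method. There is a sequence $r_n=o(1/n)$, depending only on $w$, the basis and the truncation rule, such that for all $n$ and all $f^\star\in F$,*
$$\mathbb E[L_{\widehat S}]\le \frac{4d\,(\sigma^2+\alpha(n))}{n}+\Big(\|f^\star\|_w^2+\frac{\sigma^2}{n}\Big)r_n. \tag{4.1}$$
*In particular, if $\alpha(n)=(1+\theta)\sigma^2$ with $\theta>0$, then for every $f^\star\neq0$,*
$$\mathbb E\Big[\|f^\star-\widetilde f_{\widehat S}\|_w^2\Big]\le C\min_{S\subset D}R^\star(S)+o\Big(\frac1n\Big),\qquad C=4(2+\theta)d. \tag{4.2}$$

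The proof is in appendix D. As required in [5], $C$ depends on neither $n$ nor $f^\star$. Three remarks complete the comparison with the original statement.

1. The function $f^\star=0$ is not excluded in [5], but the oracle inequality is false for it (part E.1). Inequality (4.1) gives the correct order in that case.
2. The dependence of $C$ on the fixed dimension $d$ is not displayed in [5]. It is unavoidable, and linear growth is optimal even for the nested oracle (part E.1). That variable selection has a cost growing with $d$ is familiar from Foster and George [6].
3. The penalty is printed in [5] as $\alpha(n)=(1+\theta)\sigma^2|S|$. The proof there takes this to be the total penalty, and so do we. The literal reading, with total penalty $(1+\theta)\sigma^2|S|^2$, is covered by the same argument.

## Appendix A: A technical lemma

Let $\varphi_1,\dots,\varphi_d$ be an orthonormal basis of $F$, and let $\Gamma_n$ be the matrix with entries $n^{-1}\langle\varphi_j(X),\varphi_k(X)\rangle_n$. We work with two random variables,
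$$\Delta_n=\|\Gamma_n-\mathrm{id}\|_{\mathrm{Frobenius}},\qquad Z_n=\|\Pi G\|_n^2 .$$
Given $X$, the variable $Z_n/\sigma^2$ is chi-square with at most $d$ degrees of freedom. Expanding in the basis $(\varphi_j)$ gives
$$\big|n^{-1}\langle f(X),g(X)\rangle_n-\langle f,g\rangle_w\big|\le\Delta_n\|f\|_w\|g\|_w,\qquad f,g\in F. \tag{A.1}$$

**Lemma A.1** *There are $\varepsilon\in(0,1/2]$ and $K<\infty$, depending only on $w$, the basis and the truncation rule, such that the following hold.*

*(i) On $\Omega_n=\{\Delta_n\le\varepsilon\}$, for every $S$, we have $\widetilde f_S=\widehat f_S$ and $nL_S\le2\|\Pi_SY-\mu\|_n^2$.*

*(ii) Everywhere, for every $S$, we have $L_S\le K\big((1+\Delta_n)\|f^\star\|_w^2+Z_n/n\big)$.*

*(iii) Under (H4), the sequence $(n\Delta_n^2)$ is uniformly integrable.*

**Proof:** (i) By (A.1), the entries of $M_S/n-M_{w,S}$ are bounded by a constant times $\Delta_n$. Matrix inversion is continuous and there are finitely many supports, so no truncation occurs on $\Omega_n$ if $\varepsilon$ is small. Now apply (A.1) to $f=g=\widehat f_S-f^\star$.

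(ii) When $\widetilde f_S\ne0$, the matrix $nM_S^{-1}$ has bounded norm, so the eigenvalues of $M_S/n$ are bounded below by a positive constant. Hence $M_{w,S}\le K_0M_S/n$ as quadratic forms, for a constant $K_0$. In all cases, then,
$$\|\widetilde f_S\|_w^2\le \frac{K_0}{n}\|\Pi_SY\|_n^2\le\frac{K_0}{n}\|\mu+\Pi G\|_n^2\le2K_0\Big((1+\Delta_n)\|f^\star\|_w^2+\frac{Z_n}{n}\Big).$$
Since $L_S\le2\|\widetilde f_S\|_w^2+2\|f^\star\|_w^2$, we may take $K=4K_0+2$.

(iii) Let $U_n$ be the square of one entry of $\sqrt n(\Gamma_n-\mathrm{id})$. Under (H4), this entry is a normalized sum of i.i.d. centered variables with finite variance $v$. Thus $\mathbb EU_n=v$, and by the central limit theorem $U_n$ converges in law to a variable $U$ with $\mathbb EU=v$. For $t>0$,
$$\mathbb E(U_n-t)_+=v-\mathbb E\min(U_n,t)\longrightarrow\mathbb E(U-t)_+,$$
and this limit tends to $0$ as $t\to\infty$. So $(U_n)$ is uniformly integrable, and $n\Delta_n^2$ is a sum of $d^2$ such terms. □

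## Appendix B: Proof of theorem 3.1

We use the law of the iterated logarithm: a sum of $n$ i.i.d. centered, square integrable variables is almost surely $O(\sqrt{n\ln\ln n})$. On $\Omega_n$ we have $Z_n=n^{-1}b^T\Gamma_n^{-1}b\le2\,b^Tb/n$, where $b_k=\sum_{i\le n}\varphi_k(X_i)G_i$. Together with the law of large numbers, this gives
$$\Delta_n\to0\quad\text{and}\quad Z_n=O(\ln\ln n)\quad\text{a.s.} \tag{B.1}$$

Each method tests an index $j$ through a statistic $T=\|PY\|_n^2$, where $P$ is one of two projectors:

- (a) $P=\Pi_S-\Pi_{S\setminus\{j\}}$ for the comparative method ($S=D$) and the descending method ($S$ the current support);
- (b) the projector onto $\mathbb R\,h_j(X)$ for the reversed methods.

The index is kept if $T>\alpha(n)$. If $T<\alpha(n)$ it is rejected or, in the descent, eligible for deletion. The descent always deletes an index with the smallest $T$. Since $P$ projects into $E_D$,
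$$\big|\sqrt T-\|P\mu\|_n\big|\le\sqrt{Z_n}. \tag{B.2}$$
In (a) we shall only need $S\supset S^\star$, in which case $\|P\mu\|_n$ is the distance from $\mu$ to $E_{S\setminus\{j\}}$.

⋆ **The case $j\in S^\star$.** Let $\delta>0$ be the minimum over $j\in S^\star$ of $d_w(f^\star,F_{D\setminus\{j\}})=|\langle h_j,f^\star\rangle_w|$. On $\Omega_n$, inequality (A.1) bounds $\|P\mu\|_n/\sqrt n$ from below by
$$\delta\sqrt{1-\Delta_n}\ \text{ in (a)},\qquad \frac{\delta-\Delta_n\|f^\star\|_w}{\sqrt{1+\Delta_n}}\ \text{ in (b)}.$$
Choose $0<c\le\min(\varepsilon,\delta^2/16)$ so that both bounds are at least $\delta/2$ when $\Delta_n\le c$. If $S^\star$ is empty, take $c=\varepsilon$. By (B.2), $T\ge cn$ on the event
$$\Omega_n'=\{\Delta_n\le c,\ Z_n\le cn\}.$$
When $\alpha(n)<cn$, no step can therefore be the first to discard an index of $S^\star$, and
$$S^\star\subset\widehat S\quad\text{on }\Omega_n'. \tag{B.3}$$
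By (B.1), almost surely $\Omega'_n$ holds for large $n$. This proves (i).

⋆⋆ **The case $j\notin S^\star$.** In (a), $P\mu=0$. In (b), on $\Omega_n$,
$$\|P\mu\|_n^2\le\frac2n\Big(\sum_{i\le n}h_j(X_i)f^\star(X_i)\Big)^2,$$
and the summands are centered and square integrable. In both cases $T=O(\ln\ln n)$ almost surely, by (B.1) and (B.2). For large $n$, these finitely many statistics are all smaller than $\min(\alpha(n),cn)$. The one-step methods then reject every $j\notin S^\star$. The descent deletes all these indices before any index of $S^\star$, whose statistic is at least $cn$. This proves (ii). □

## Appendix C: Proof of theorem 4.1

Take $n$ large enough that $\alpha(n)<cn$. On $\Omega_n'$, (B.3) and lemma A.1(i) give
$$nL_{\widehat S}\le2\|\Pi_{\widehat S}G\|_n^2\le2Z_n.$$
Outside $\Omega'_n$ we have $1\le\Delta_n^2/c^2+Z_n/(cn)$, and we apply lemma A.1(ii) with $1+\Delta_n\le2+\Delta_n^2$. Altogether, for a constant $K'$ independent of $n$,
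$$nL_{\widehat S}\le K'(Z_n+n\Delta_n^2).$$
Since $\mathbb EZ_n^2$ is bounded, lemma A.1(iii) shows that $(nL_{\widehat S})$ is uniformly integrable.

Almost surely, $\Omega_n$ holds and $\widehat S=S^\star$ for large $n$. By (A.1), $nL_{\widehat S}=(1+o(1))\|\Pi_{S^\star}G\|_n^2$ almost surely. Given a design in $\Omega_n$, the last squared norm has law $\sigma^2\chi^2_{|S^\star|}$. Hence $nL_{\widehat S}$ converges to this law, and uniform integrability gives convergence of the means. The same argument applies to the constant choice $\widehat S=S^\star$. □

## Appendix D: Proof of theorem 4.2

The descent never increases the criterion, so $\mathrm{IC}(\widehat S)\le\mathrm{IC}(D)$. By Pythagoras' theorem,
$$\|\Pi_{\widehat S}Y-\Pi Y\|_n^2=\|Y-\Pi_{\widehat S}Y\|_n^2-\|Y-\Pi Y\|_n^2\le d\,\alpha(n). \tag{D.1}$$
Moreover $\|\Pi Y-\mu\|_n^2=Z_n$, so $\|\Pi_{\widehat S}Y-\mu\|_n^2\le2d\alpha(n)+2Z_n$. As $\mathbb E[Z_n\mid X]\le d\sigma^2$, lemma A.1(i) yields
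$$\mathbb E\big[L_{\widehat S}\mathbb 1_{\Omega_n}\big]\le\frac{4d(\sigma^2+\alpha(n))}{n}.$$
On the complement, lemma A.1(ii) and conditioning on $X$ yield
$$\mathbb E\big[L_{\widehat S}\mathbb 1_{\Omega_n^c}\big]\le\Big(\|f^\star\|_w^2+\frac{\sigma^2}{n}\Big)r_n,\qquad r_n=Kd\,\mathbb E\big[(1+\Delta_n)\mathbb 1_{\{\Delta_n>\varepsilon\}}\big].$$
By lemma A.1(iii),
$$nr_n\le\frac{2Kd}{\varepsilon^2}\,\mathbb E\big[n\Delta_n^2\,\mathbb 1_{\{n\Delta_n^2>n\varepsilon^2\}}\big]\longrightarrow0 .$$
This proves (4.1).

Finally, $R^\star(S)\ge\sigma^2/n$ for $S\ne\emptyset$, and $R^\star(\emptyset)=\|f^\star\|_w^2$. For $f^\star\ne0$ we therefore have $\min_SR^\star(S)\ge\sigma^2/n$ as soon as $n\ge\sigma^2/\|f^\star\|_w^2$, and (4.2) follows. □

For the total penalty $(1+\theta)\sigma^2|S|^2$, the right side of (D.1) becomes $(1+\theta)\sigma^2d^2$, and (4.2) holds with $C=4d(1+(1+\theta)d)$.

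## Appendix E: Necessity of the corrections

These examples play no part in the proofs above.

### E.1. The zero function and the dimension in theorem 4.2

Take $I=[0,1)$, $w=1$, the orthonormal basis $f_j=\sqrt d\,\mathbb 1_{[(j-1)/d,\,j/d)}$ and $\alpha(n)=(1+\theta)\sigma^2$. On $\Omega_n$ the vectors $f_j(X)$ are nonzero and orthogonal, with $\|f_j(X)\|_n^2\le3n/2$. Put
$$\xi_j=\langle f_j(X),Y\rangle_n/\|f_j(X)\|_n.$$
Deleting $j$ from any support raises the residual sum of squares by $\xi_j^2$. The descent thus keeps exactly the indices with $\xi_j^2>\alpha(n)$, and their fitted coefficients are $\xi_j/\|f_j(X)\|_n$.

For $j\notin S^\star$, the law of $\xi_j$ given $X$ is $\mathcal N(0,\sigma^2)$. Since $\mathbb P(\Omega_n)\to1$, we obtain, with $N$ standard normal,
$$\liminf_n n\,\mathbb E[L_{\widehat S}]\ge\kappa\,\sigma^2(d-|S^\star|),\qquad\kappa=\tfrac23\,\mathbb E\big[N^2\mathbb 1_{\{N^2>1+\theta\}}\big]>0 .$$
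For $f^\star=0$ the nested oracle is $0$, so the oracle inequality fails for every $C$. For $f^\star=f_1$ and $n>\sigma^2$ it is $\sigma^2/n$, which forces $C\ge\kappa(d-1)$. In both examples consecutive values of $R^\star$ along the oracle's chain are distinct, as [5] assumes.

The literal penalty does not remove these obstructions. In both examples, the index attaining $m=\max_{j\notin S^\star}\xi_j^2$ can only be deleted from a support of size at most $2$. It thus survives when $m>3(1+\theta)\sigma^2$. The conditional mean of $m\mathbb 1_{\{m>3(1+\theta)\sigma^2\}}$ is positive, independent of $n$, and unbounded as $d$ grows.

### E.2. The integrability condition in theorem 3.1

Take $I=(-1,1)$, $w=1/2$ and the orthonormal pair
$$f_1(x)=|x|^{-1/3}/\sqrt3,\qquad f_2(x)=\mathrm{sign}(x)f_1(x),$$
with $f^\star=f_1$ and $\alpha(n)=\ln n$. The variables $\eta_i=f_1(X_i)f_2(X_i)$ satisfy $\mathbb P(|\eta_n|>n^{2/3})=3^{-3/2}/n$. By the second Borel–Cantelli lemma, almost surely $|\eta_n|>n^{2/3}$ infinitely often. Hence $|\eta_1+\dots+\eta_n|>n^{2/3}/2$ infinitely often.

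For the reversed test of $j=2$, this gives $\|P\mu\|_n\ge n^{1/6}/3$ infinitely often. By (B.1) and (B.2), both reversed methods almost surely select the index $2\notin S^\star$ infinitely often.
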